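# Pruning Inside the Loss: How Many Outputs Does a Convex Hierarchical Classifier Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical classifiers are usually trained with one output per class, although only a few nodes of the hierarchy matter to the final decision. We ask how many outputs a convex loss needs in order to be consistent for a hierarchical metric. Previous constructions grow with the number of classes. We show that four outputs suffice for the tree distance loss on every tree, and that its depth-penalized version needs exactly two. For the hierarchical $\mathrm{hF}_\beta$ score on a tree whose leaves share one depth, the answer lies between $\kappa-1$ and $2\kappa$, for an explicit tree parameter $\kappa$. With $D$ levels and $m\ge2$ different leaf depths, the worst case is $\Theta(mD^2)$, however many classes there are. The upper bounds turn the pruning step of Bayes-optimal decoding into a part of the loss.

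## 1. Introduction

Taxonomies of species, products or diseases can contain many thousands of classes. A classifier for such a taxonomy is judged by a metric that gives partial credit to near misses and allows coarse answers. These metrics are discrete, so the classifier is trained on a convex surrogate loss and its real-valued outputs are then decoded.

The smallest number of outputs for which this procedure can be consistent is the *convex calibration dimension* of the metric (Ramaswamy & Agarwal, 2016). For flat classification with $n$ classes it equals $n-1$. For the standard hierarchical metrics it has, to our knowledge, remained undetermined. The known upper bounds grow with the number of classes, and it was not known whether they must.

Our starting point is an idea of Plaud et al. (2025), who study how to decode a given probability vector. By examining the effect of removing one node from a prediction, they show that optimal predictions use only nodes of large probability. Such nodes are few, so one can prune the hierarchy and solve the remaining problem exactly. This procedure has two consecutive steps and reads the whole probability vector. We show that one convex loss with few outputs can carry out both steps.

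**Contributions.** After stating the problem (Section 3), we give a general way to place the pruning step inside a convex loss (Section 4.1). We apply it to metrics that predict a node (Section 4.2), and then to $\mathrm{hF}_\beta$, where we also prove matching lower bounds (Sections 4.3 and 4.4). Complete proofs are in Appendix B.

## 2. Related work

Ramaswamy & Agarwal (2016) bound the calibration dimension from above by the rank of the loss matrix, and from below by the geometry of ties between optimal predictions. Finocchiaro et al. (2021) refine the lower bound. Fewer outputs can be used if full consistency is given up (Struminsky et al., 2018; Nueve et al., 2024).

For the tree distance loss, Ramaswamy et al. (2015) reduce each level of the tree to classification with a reject option. With the binary encoding of Ramaswamy et al. (2018), this gives $O(D\log|\mathcal N|)$ outputs for $D$ levels and $|\mathcal N|$ nodes. Cao et al. (2024) give consistent surrogates for the depth-penalized version.

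For F-scores, the optimal decision depends only on the joint probabilities of a node and a label size (Waegeman et al., 2014). Zhang et al. (2020) build surrogates on these statistics, which in our setting gives $O(m|\mathcal N|)$ outputs for $m$ label sizes. Zhang (2026) proves that the resulting quadratic dimension is optimal for unrestricted multi-label $F_1$. We remove the dependence on $|\mathcal N|$ from both the tree distance bound and the F-score bound.

We use several classical tools:

- the pinball loss for quantiles (Koenker & Bassett, 1978), and the folklore fact that evenly spaced quantiles hit every heavy item;
- the weak convexity of convex functions of smooth maps (see Drusvyatskiy & Paquette, 2019);
- the linearization of ratios by Charnes & Cooper (1962);
- systematic sampling (Madow, 1949).

Estimating one statistic given another is known as conditional elicitation (Emmer et al., 2015). There the two steps use separate losses, whereas here they must share a single convex one.

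## 3. Problem formulation

**Hierarchy.** Unless stated otherwise, the hierarchy is a tree with nodes $\mathcal N$, root $\mathbf r$ and at least two leaves. The leaves form the label set $\mathcal L$. We write $\mathcal A(v)$ for the set of ancestors of $v$, including $v$ and $\mathbf r$, and $\mathcal A(W)=\bigcup_{v\in W}\mathcal A(v)$. Let $D=\max_y|\mathcal A(y)|$ be the number of levels, and let $m$ be the number of distinct values of $|\mathcal A(y)|$ over labels $y$. For $p\in\Delta(\mathcal L)$, let $p(v)$ be the probability that $v\in\mathcal A(y)$.

**Metrics.** For $c\in[0,1)$ and arbitrary positive edge lengths, the tree distance loss of a node $h$ is
$$\mathrm{DL}_c(h,y)=\mathrm{dist}(h,y)+c\cdot\mathrm{dist}(\mathbf r,h).$$
For $\mathrm{hF}_\beta$, a prediction is a nonempty set $h$ of nodes that is closed under taking ancestors. With $b=\beta^2>0$, its score is $(1+b)\,u_y(h)$, where
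$$u_y(h)=\frac{|h\cap\mathcal A(y)|}{|h|+b\,|\mathcal A(y)|}.$$
We write $U(h)=\sum_yp(y)u_y(h)$. A prediction is *optimal at $p$* if it minimizes the expected loss, or maximizes the expected score.

**Definition 3.1 (Surrogate).** A surrogate of dimension $d$ consists of a convex set $S\subseteq\mathbb R^d$, convex losses $\ell_y:S\to[0,\infty)$ for $y\in\mathcal L$, and a decoder from $S$ to predictions. The *excess risk* of $w\in S$ at $p$ is $\mathbb E_p\ell_y(w)-\inf_{w'}\mathbb E_p\ell_y(w')$.

**Definition 3.2 (Calibration dimension).** A surrogate is *calibrated* if, for each $p$, all points of sufficiently small excess risk are decoded to optimal predictions. $\mathrm{CCdim}$ is the least dimension of a calibrated surrogate.

Calibration is equivalent to statistical consistency, and $\mathrm{CCdim}\le|\mathcal L|-1$ always holds (Ramaswamy & Agarwal, 2016).

## 4. Calibration dimension of hierarchical metrics

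### 4.1 Pruning inside a convex loss

We split the output into two blocks $(s,t)$. The coordinates of $s$, called *probes*, locate the nodes that survive pruning. The block $t$ solves the problem restricted to those nodes.

Call a function $\Phi(s,t)$ *admissible* if it is bounded and nonnegative, and $\Phi(s,t)+\Gamma\|s\|^2$ is jointly convex for some $\Gamma\ge0$.

**Lemma 4.1.** Give each label $y$ a finitely supported distribution $\mu_y$ on $[0,1]$, and let $\mu_p=\sum_yp(y)\mu_y$. Let $q\in(0,1]$, $J=\lfloor1/q\rfloor$ and $\eta>0$. Let the functions $\Phi_y$ be admissible on $[0,1]^J\times\mathcal C$, where $\mathcal C$ is convex. Then there are convex nonnegative losses on this set such that, whenever $(s,t)$ has excess risk $\varepsilon\le1$ at $p$:

1. every closed interval $I\subseteq[0,1]$ with $\mu_p(I)\ge q$ is within distance $\eta$ of a probe;
2. $\mathbb E_p\Phi_y(s,t)\le\inf_{t'}\mathbb E_p\Phi_y(s,t')+\varepsilon$.

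*Sketch of the proof.* The probes estimate evenly spaced quantiles of $\mu_p$, using a loss with a large weight. Adding $\Gamma\|s\|^2+\Phi_y$ biases them slightly, which pruning can tolerate. The block $t$ is still optimized exactly for whatever values the probes take. See Appendix B.1.

### 4.2 Node candidate set

**Proposition 4.2.** Consider a metric whose predictions are nodes. Suppose that, for every $p$, each optimal node $v$ satisfies $p(v)\ge q$. Then $\mathrm{CCdim}\le(D+1)\lfloor1/q\rfloor$.

Plaud et al. (2025) compute such a $q$ for the metrics they call hierarchically reasonable. For the tree distance, the dependence on $D$ can also be removed.

**Theorem 4.3.** On every tree with at least three leaves,
$$2\le\mathrm{CCdim}(\mathrm{DL}_0)\le4,\qquad \mathrm{CCdim}(\mathrm{DL}_c)=2\quad\text{for }0<c<1.$$

*Sketch of the proof.* Optimal nodes have probability at least $(1+c)/2$. One probe (two when $c=0$) therefore finds a path from the root that contains them. The stopping depth on such a path is a quantile, which costs one more output. See Appendix B.2.

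### 4.3 Subsets of nodes: leaves at one depth

Suppose that $m=1$. The *overlap* of a set $W$ of leaves is $|W|D-|\mathcal A(W)|$. It counts the repetitions of nodes among the paths from the root to $W$. Define
$$\kappa=\max\bigl\{|W|:\ W\subseteq\mathcal L,\ \ |W|D-|\mathcal A(W)|\le\beta^2D\bigr\}.$$
The root alone is repeated $|W|-1$ times, so $\kappa\le1+\beta^2D$.

**Theorem 4.4.** For every $\beta>0$ and every tree whose leaves have the same depth,
$$\kappa-1\le\mathrm{CCdim}(\mathrm{hF}_\beta)\le2\kappa.$$

*Sketch of the proof.* Optimal predictions keep the nodes whose probability exceeds a threshold. This threshold depends on $p$, but is always larger than $1/(\kappa+1)$ when $\kappa<|\mathcal L|$. So $\kappa$ probes find all relevant nodes. Each probe receives one more output, a budget to spend along its path. A flow network prevents shared nodes from being counted twice. For the lower bound, $\kappa-1$ leaves can be placed exactly at the threshold. See Appendix B.3.

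**Examples.** On a complete binary tree with $n$ leaves, the least overlap of $K$ leaves is $\sum_{i<D}(K-2^i)_+=\Theta(K\log K)$. For fixed $\beta$, the dimension is therefore $\Theta(\log n/\log\log n)$. On the eight-level iNat19 tree used by Plaud et al. (2025), which has 1010 classes, 18 outputs suffice for $\mathrm{hF}_1$ and 6 suffice for $\mathrm{hF}_{0.5}$.

### 4.4 Subsets of nodes: general hierarchies

The next two results also hold for multi-label problems on a directed acyclic graph with a single root. There, each label $y$ is an arbitrary nonempty ancestor-closed set $\mathcal A(y)$, and $D$ and $m$ are defined as before. Let
$$\pi(v)=\sum_{y:\,v\in\mathcal A(y)}\frac{p(y)}{|\mathcal A(y)|},\qquad Q=D(1+\beta^2D).$$
Note that $\pi$ is a probability distribution on nodes.

**Lemma 4.5.** Every node $v$ of an $\mathrm{hF}_\beta$-optimal prediction satisfies $\pi(v)\ge1/Q$.

**Remark.** The pruning lemma of Plaud et al. (2025) would imply $p(v)\ge1/(1+\beta^2D)$. This can fail when leaf depths differ, which is why we use $\pi$. Take $\beta=1$. Attach to the root one leaf $v$ of probability $0.24$, and 100 disjoint two-node paths that share the remaining mass equally. Lemma 4.5 excludes the nodes of these paths, and $U(\{\mathbf r,v\})=0.272>0.27=U(\{\mathbf r\})$. So $v$ is in the optimal prediction although $p(v)<1/4$.

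**Theorem 4.6.** For every hierarchy, $\mathrm{CCdim}(\mathrm{hF}_\beta)\le(m+1)\,D(1+\beta^2D)$.

Theorem 4.4 shows that this bound is wasteful on trees with one leaf depth. With a second depth it is already tight.

**Theorem 4.7.** For every $\beta>0$ there is $c_\beta>0$ such that, for all sufficiently large $D$ and all $2\le m\le D$, some tree with $D$ levels and at most $m$ leaf depths has
$$\mathrm{CCdim}(\mathrm{hF}_\beta)\ge c_\beta\,mD^2.$$

*Sketch of the proof.* We attach two groups of $\Theta(D)$ long chains to the root. The first group consists of identical chains, so its nodes tie level by level. The second group uses two leaf depths to make $\Theta(D^2)$ different prediction sizes optimal at the same distribution. Each of $\Theta(D^2)$ tied pairs is then tied at $\Theta(D)$ sizes, and a Cauchy matrix shows that $\Omega(m)$ of these ties are independent. Appendices B.4 and B.5 prove the three results of this subsection.

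**Summary of results.** In the table, $\beta$ is fixed.

| Metric and hierarchy | Calibration dimension |
|---|---|
| $\mathrm{DL}_0$, any tree with at least three leaves | between 2 and 4 |
| $\mathrm{DL}_c$ with $0<c<1$, same trees | 2 |
| $\mathrm{hF}_\beta$, any tree with one leaf depth | between $\kappa-1$ and $2\kappa$; worst case $\Theta(D)$ |
| $\mathrm{hF}_\beta$, at most $m$ label sizes, $2\le m\le D$ | worst case $\Theta(mD^2)$ |
| $\mathrm{hF}_\beta$, label sizes at most $D$ | worst case $\Theta(D^3)$ |

## 5. Conclusion

For the hierarchical metrics studied here, consistent convex learning needs a number of outputs that is bounded in terms of the depth alone. For $\mathrm{hF}_\beta$, the worst case is linear in the depth when all leaves are on one level, quadratic when they are on two, and cubic in general. The exact constants for $\mathrm{DL}_0$ and in Theorem 4.4 remain open, as does a tree-by-tree characterization when leaf depths differ.

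## Appendix A. Limitations

Our results concern only the number of outputs. The scale of our losses grows with the size of the hierarchy, and we claim no gain in sample complexity or optimization time. As in Plaud et al. (2025), the root counts toward $\mathrm{hF}_\beta$. The upper bounds for $\mathrm{hF}_\beta$ rely on this convention, which keeps the optimal score away from zero.

## Appendix B. Proofs

### B.1 General tools

Let $\rho_\alpha(x)=\max\{\alpha x,(\alpha-1)x\}$ be the pinball loss. For a bounded random variable $Z$, the convex function $s\mapsto\mathbb E\rho_\alpha(Z-s)$ has right derivative $\mathbb P(Z\le s)-\alpha$.

*Proof of Lemma 4.1.* Let $\alpha_i=i/(J+1)$ and $\gamma=\frac12\bigl(q-\frac1{J+1}\bigr)>0$. Choose $\Gamma$ that works for all $y$, and $H$ with $\Phi_y\le H$ for all $y$. Define
$$\ell_y(s,t)=M\sum_{i=1}^J\mathbb E_{Z\sim\mu_y}\rho_{\alpha_i}(Z-s_i)+\Gamma\|s\|^2+\Phi_y(s,t),\qquad M=\frac{1+\Gamma J+H}{\gamma\eta}.$$
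These losses are convex and nonnegative. Claim 2 holds because only $\Phi_y$ depends on $t$.

The last two terms sum to a value in $[0,\Gamma J+H]$. Hence each $s_i$ minimizes its own pinball risk up to $(1+\Gamma J+H)/M=\gamma\eta$.

Let $I=[x,x']$ have mass at least $q$. The interval
$$\bigl[\mu_p([0,x))+\gamma,\ \mu_p([0,x'])-\gamma\bigr]$$
lies in $(0,1)$ and has length at least $1/(J+1)$, so it contains some $\alpha_i$. The $i$-th pinball risk has slope at most $-\gamma$ to the left of $I$, and at least $\gamma$ to its right. Thus $\gamma\,\mathrm{dist}(s_i,I)\le\gamma\eta$. ∎

**Checking admissibility.** Suppose a bounded nonnegative function is a supremum of functions $(\text{affine in }t)+g(s)$, where the Hessians of the functions $g$ are uniformly bounded. Then it is admissible, because one $\Gamma$ makes all these functions convex. Finite sums of admissible functions are admissible. For smooth $\varphi$, this covers $\rho_\alpha(\varphi(s)-t)$ on a bounded domain. When $t$ and $\varphi$ lie in $[0,1]$, it also covers
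$$(t-\varphi(s))^2=\sup_{|\lambda|\le1}\bigl\{2\lambda(t-\varphi(s))-\lambda^2\bigr\}.$$

**Intervals for a tree.** Working down from the root, give each node $v$ three nondegenerate closed intervals $I_v^-\subset I_v\subset I_v^+$ in $[0,1]$, each in the interior of the next. Choose them so that the intervals $I^+_{v'}$ of the children $v'$ of $v$ are disjoint and contained in $I_v^-$. Incomparable nodes then have disjoint intervals. Fix smooth functions $a_v,\tilde a_v$ with values in $[0,1]$ such that:

- $a_v=1$ on $I_v$, and $a_v=0$ outside $I_v^+$;
- $\tilde a_v=1$ on $I_v^-$, and $\tilde a_v=0$ outside $I_v$.

Let $\mu_y$ be a point mass in $I_y^-$, so that $\mu_p(I_v^-)=p(v)$. For small $\eta$, the first claim of Lemma 4.1 gives
$$p(v)\ge q\ \Longrightarrow\ \text{some probe lies in }I_v.\tag{1}$$

**Lower bounds from ties.** We use Theorem 16 of Ramaswamy & Agarwal (2016), which states the following. Let $h$ be optimal at $p$. Let $\nu$ be the dimension of the space of vectors $\delta$ such that, for small $\epsilon>0$, both $p\pm\epsilon\delta$ are distributions at which $h$ is optimal. Then $\mathrm{CCdim}\ge|\mathrm{supp}\,p|-1-\nu$.

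**Lemma B.1.** Fix $p$. Let $R$ be the rank of the vectors $(u_y(h)-u_y(h'))_{y\in\mathrm{supp}\,p}$, where $h$ and $h'$ range over the predictions optimal at $p$. Then $\mathrm{CCdim}(\mathrm{hF}_\beta)\ge R$.

*Proof.* Any $\delta$ as above is supported on $\mathrm{supp}\,p$. It is orthogonal to the all-ones vector and to all the difference vectors. The differences are orthogonal to $p$, so their span does not contain the all-ones vector. Hence $\nu\le|\mathrm{supp}\,p|-1-R$. ∎

### B.2 Node candidate set

*Proof of Proposition 4.2.* Rescale the metric $C$ affinely to take values in $[0,1]$. For each level $k\le D$, let
$$\varphi_{y,k}(x)=\sum_{v:\,|\mathcal A(v)|=k}a_v(x)\,C(v,y)\in[0,1].$$
Apply Lemma 4.1 with $\Phi_y=\sum_{i,k}(t_{i,k}-\varphi_{y,k}(s_i))^2$ and $t\in[0,1]^{JD}$.

If $s_i\in I_v$, then $t_{i,|\mathcal A(v)|}$ is within $\sqrt\varepsilon$ of the expected cost of $v$. Decode to the node of least estimated cost among those whose interval $I_v$ contains a probe, or to the root if there is none. By (1), these nodes include all optimal ones. So the output is optimal for small $\varepsilon$. ∎

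*Proof of Theorem 4.3.* Let $\tau=(1+c)/2$, and let $e_v$ be the length of the edge above $v$. The expected loss of $h$ is a constant plus
$$2\sum_{v\in\mathcal A(h)\setminus\{\mathbf r\}}e_v\,(\tau-p(v)).$$
The nodes with $p(v)>\tau$ form a chain. So $h$ is optimal exactly when $\mathcal A(h)$ contains all of them and $p(h)\ge\tau$.

**Upper bound.** Take $q=\tau$, so that $J=2$ if $c=0$ and $J=1$ otherwise. Let $\varphi_y=\sum_{v\in\mathcal A(y)}a_v$. Apply Lemma 4.1 with
$$\Phi_y(s,t)=\sum_{i=1}^J\rho_{1-\tau}(\varphi_y(s_i)-t_i),\qquad t\in[0,D]^J.$$
Say that $v$ is *nominated* if $s_i\in I_v^+$ and $t_i>|\mathcal A(v)|-\frac12$ for some $i$. Decode to a deepest nominated node, or to the root if there is none.

The risk in $t_i$ has right derivative $\tau-\mathbb P(\varphi_y(s_i)>t_i)$. We consider two cases.

- Suppose $p(v)<\tau$ and $s_i\in I_v^+$. Every $y$ with $v\notin\mathcal A(y)$ has $\varphi_y(s_i)\le|\mathcal A(v)|-1$. So the slope is at least $\tau-p(v)$ from $|\mathcal A(v)|-1$ onward. Nominating $v$ then forces $\varepsilon\ge(\tau-p(v))/2$.
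- Suppose $p(v)>\tau$. By (1), some $s_i$ lies in $I_v$, and every $y$ with $v\in\mathcal A(y)$ has $\varphi_y(s_i)\ge|\mathcal A(v)|$. So the slope is at most $\tau-p(v)$ before $|\mathcal A(v)|$. Failing to nominate $v$ then forces $\varepsilon\ge(p(v)-\tau)/2$.

For small $\varepsilon$, the output $h$ therefore has $p(h)\ge\tau$ and is at least as deep as every $v$ with $p(v)>\tau$. Since $p(h)+p(v)>1$, the two nodes are comparable, and so $v\in\mathcal A(h)$. Thus $h$ is optimal. The dimension is $2J$.

**Lower bound.** Suppose that a calibrated surrogate has $S\subseteq\mathbb R$. For three leaves $1,2,3$, take $\varepsilon$-minimizers $w_1,w_2,w_3$ of $\ell_1,\ell_2,\ell_3$. For small $\varepsilon$, each $w_i$ is decoded to leaf $i$. After relabeling, $w_2$ lies between $w_1$ and $w_3$ along a sequence $\varepsilon\to0$.

For any $w\in S$, the point $w_2$ lies between $w$ and $w_i$ for some $i\in\{1,3\}$. Convexity then gives $\ell_i(w_2)\le\ell_i(w)+\varepsilon$. So the convex set of pairs that dominate some $(\ell_1(w),\ell_3(w))$ misses the open quadrant below $(\ell_1(w_2)-\varepsilon,\ \ell_3(w_2)-\varepsilon)$. A separating line yields a distribution $p_\varepsilon$ on $\{1,3\}$ at which $w_2$ has excess risk at most $\varepsilon$.

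Pass to a subsequence with $p_\varepsilon\to p$. Nonnegativity of the losses gives $\mathbb E_p\ell_y(w_2)\le(1+o(1))\,\mathbb E_{p_\varepsilon}\ell_y(w_2)$. The minimal risk is an infimum of linear functions of $p$, so it is upper semicontinuous. Hence the excess risk of $w_2$ at $p$ tends to zero. But leaf 2 has probability zero under $p$ and is not optimal, which contradicts calibration. ∎

### B.3 Leaves at one depth

*Proof of Theorem 4.4.* Let $B=bD$, so that $U(h)=\sum_{v\in h}p(v)/(|h|+B)$. Let $\theta=\theta(p)\in(0,1)$ be the maximum of $U$.

Every prediction satisfies $\sum_{v\in h}(p(v)-\theta)\le B\theta$, with equality exactly when it is optimal. The set $\{v:p(v)>\theta\}$ is itself a prediction. Hence $\theta$ is the unique solution of
$$\sum_v(p(v)-\theta)_+=B\theta,\tag{2}$$
and a prediction $h$ is optimal exactly when
$$\{v:p(v)>\theta\}\subseteq h\subseteq\{v:p(v)\ge\theta\}.\tag{3}$$

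**Lower bound.** Let $W$ attain $\kappa$. Put $h=\mathcal A(W)$ and $\theta_0=D/(|h|+B)$. The overlap condition says that $\kappa\theta_0\le1$.

Give mass $\theta_0$ to $\kappa-1$ leaves of $W$, and the rest to the remaining leaf $y_0$ of $W$. Every node of $h$ has probability at least $\theta_0$, and these probabilities sum to $D$. So $\theta_0$ solves (2). By (3), both $h$ and $h\setminus\{w\}$ are optimal for each $w\in W\setminus\{y_0\}$. For $y\in W$,
$$u_y(h)-u_y(h\setminus\{w\})=\frac{\mathbf 1(y=w)-\theta_0}{|h|-1+B}.$$
These $\kappa-1$ vectors are independent. In a vanishing combination, the coordinate $y_0$ shows that the coefficients sum to zero, and the other coordinates then show that each is zero. Lemma B.1 gives the lower bound.

For the upper bound we may assume $\kappa<|\mathcal L|$, since otherwise the bound $|\mathcal L|-1$ suffices.

**Step 1: $\kappa$ probes suffice.** Let $K=\kappa+1$. Lay out the leaves in depth-first order on $[0,K)$, giving each leaf $y$ a segment of length $Kp(y)$. Select the leaves at the points $\omega,\omega+1,\dots,\omega+K-1$, with $\omega$ uniform on $[0,1)$.

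Let $n_v$ count the selections $y$ with $v\in\mathcal A(y)$, with multiplicity. The leaves under $v$ occupy one segment. So $n_v$ has mean $Kp(v)$ and equals the floor or the ceiling of its mean. It follows that $\mathbb E(n_v-1)_+=(Kp(v)-1)_+$.

If $W$ is the set of selected leaves, then $\sum_v(n_v-1)_+=KD-|\mathcal A(W)|$. This is at least the overlap of any $K$ distinct leaves that include $W$, so it exceeds $B$. Taking expectations gives $\sum_v(p(v)-1/K)_+>B/K$. By (2), $\theta(p)>1/K$.

Since $\theta$ is continuous, $q=\min_p\theta(p)$ also exceeds $1/K$. Therefore $J=\lfloor1/q\rfloor\le\kappa$.

**Step 2: the loss.** Let $\mathcal C=\{t\in\mathbb R_+^J:\sum_it_i\le1\}$, and define
$$z=\frac{1-\sum_it_i}{B},\qquad g_{iv}(s)=a_v(s_i)\prod_{i'<i}\bigl(1-\tilde a_v(s_{i'})\bigr).$$
The set $S_i=\{v:g_{iv}(s)>0\}$ is a chain. We need two further properties.

- **(a)** If some probe lies in $I_v$, then the first such probe $i$ has $g_{iv}=1$.
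- **(b)** If $v\in S_{i'}\cap S_i$ with $i'<i$, then $v$ is the deepest node of $S_{i'}$. Indeed, $\tilde a_v(s_{i'})<1$, so $s_{i'}\notin I_v^-$.

For each label $y$, form a network with three kinds of arcs:

- from the source to each probe $i$, with capacity $t_i$;
- from $i$ to each $v\in\mathcal A(y)$, with capacity $g_{iv}(s)$;
- from each $v\in\mathcal A(y)$ to the sink, with capacity $z$.

Let $V_y(s,t)\in[0,1]$ be the value of a maximum flow. The capacity of each cut is an affine function of $t$ plus a smooth function of $s$. By the max-flow min-cut theorem, $\Phi_y=1-V_y$ is admissible. Lemma 4.1 gives convex losses of dimension $2J\le2\kappa$.

**Step 3: one flow serves all labels.** Process the probes in increasing order. Probe $i$ visits $S_i$ from the top down. It sends each node $v$ as much flow as is allowed by the unspent part of $t_i$, by $g_{iv}$, and by the unused part of the capacity $z$ of $v$. Let $x_v$ be the total flow received by $v$. This construction does not depend on $y$. We claim that
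$$V_y(s,t)=\sum_{v\in\mathcal A(y)}x_v\quad\text{for every }y.\tag{4}$$

Call an arc $(i,v)$ *blocked* if, just after it is processed, either it is saturated or $v$ is full. If probe $i$ has unspent budget at some moment, all the arcs it has processed so far are blocked.

Restrict the flow to $\mathcal A(y)$. Suppose there is a simple augmenting path from the source through $i_1,v_1,i_2,v_2,\dots$ Then probe $i_1$ either ended with unspent budget or sent flow outside $\mathcal A(y)$. Since $S_{i_1}\cap\mathcal A(y)$ is an initial part of $S_{i_1}$, the arc $(i_1,v_1)$ is blocked in both cases.

Now suppose $(i_k,v_k)$ is blocked. It is unsaturated, so $v_k$ was full just after it was processed. The path therefore cannot pass from $v_k$ to the sink. It continues to a probe $i_{k+1}$ that sent flow to $v_k$, and necessarily $i_{k+1}<i_k$. By (b), $v_k$ is the last node visited by $i_{k+1}$. So $(i_{k+1},v_{k+1})$ is blocked as well.

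By induction, the path never reaches the sink. This contradiction proves (4).

**Step 4: decoding.** The decoder returns the root, the nodes with $x_v>z/2$, and their ancestors.

Let $(s,t)$ have excess risk $\varepsilon\le1$ at $p$. Put $h^*=\{v:p(v)\ge\theta\}$ and $z^*=1/(|h^*|+B)\le1$. By (1) and (a), each $v\in h^*$ can be assigned to a probe $i$ with $g_{iv}(s)=1$. Let $t_i^*$ be $z^*$ times the number of nodes assigned to $i$. Then $t^*\in\mathcal C$ gives $z=z^*$, and $\mathbb E_pV_y(s,t^*)\ge U(h^*)=\theta$.

By Lemma 4.1, (4) and (2),
$$\varepsilon\ge\theta-\sum_vp(v)x_v=\theta\Bigl(1-Bz-\sum_vx_v\Bigr)+\sum_v(p(v)-\theta)_+(z-x_v)+\sum_v(\theta-p(v))_+\,x_v.$$
Every term on the right is nonnegative, because $0\le x_v\le z$ and $\sum_vx_v\le\sum_it_i=1-Bz$.

For $\varepsilon\le\theta/2$, the first term gives $z\ge1/(2|\mathcal N|+2B)$. For sufficiently small $\varepsilon$, the other terms then give $x_v>z/2$ whenever $p(v)>\theta$, and $x_v<z/2$ whenever $p(v)<\theta$. The output satisfies (3), so it is optimal. ∎

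### B.4 The general upper bound

*Proof of Lemma 4.5.* The root has $\pi(\mathbf r)\ge1/D$, and $\pi$ does not decrease when passing to an ancestor. It therefore suffices to treat a node $v\ne\mathbf r$ of an optimal $h$ that has no child in $h$. With $k=|h|$,
$$0\le U(h)-U(h\setminus\{v\})=\sum_yp(y)\,\frac{\mathbf 1(v\in\mathcal A(y))-u_y(h)}{k-1+b|\mathcal A(y)|}.$$
Multiply by $k-1+bD$ and use
$$1\le\frac{k-1+bD}{k-1+b|\mathcal A(y)|}\le\frac D{|\mathcal A(y)|}.$$
This gives $D\,\pi(v)\ge U(h)\ge U(\{\mathbf r\})\ge1/(1+bD)$. ∎

*Proof of Theorem 4.6.* Here we give the nodes pairwise disjoint intervals $I_v^+$, with $I_v^-$, $I_v$ and $a_v$ inside them as before. Let $\mu_y$ be uniform on the midpoints of the intervals $I_v^-$ for $v\in\mathcal A(y)$, so that $\mu_p(I_v^-)=\pi(v)$. For each label size $d$, put
$$\varphi_{y,d}(x)=\mathbf 1(|\mathcal A(y)|=d)\sum_{v\in\mathcal A(y)}a_v(x)\in[0,1].$$
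Apply Lemma 4.1 with $q=1/Q$, small $\eta$, and $\Phi_y=\sum_{i,d}(t_{i,d}-\varphi_{y,d}(s_i))^2$, where $t\in[0,1]^{Jm}$. The dimension is $(m+1)\lfloor Q\rfloor$.

Call $v$ *listed* if a probe lies in $I_v$. If the excess risk is $\varepsilon\le1$, Lemma 4.5 shows that every node of every optimal prediction is listed. If $s_i\in I_v$, then $t_{i,d}$ is within $\sqrt\varepsilon$ of
$$p(v,d)=\mathbb P\bigl(v\in\mathcal A(y),\ |\mathcal A(y)|=d\bigr).$$
Since
$$U(h)=\sum_{v\in h}\sum_d\frac{p(v,d)}{|h|+bd},$$
we can estimate $U(h)$ to within $m\sqrt\varepsilon$ for every prediction made of listed nodes. Decode to such a prediction of largest estimated score, or to $\{\mathbf r\}$ if there is none. Its value of $U$ is within $2m\sqrt\varepsilon$ of the maximum, so it is optimal for small $\varepsilon$. ∎

### B.5 The general lower bound

*Proof of Theorem 4.7.* At the cost of a constant factor, assume $m\le D/2$. Put
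$$n=\lfloor bD/4\rfloor,\qquad T=\lfloor D/2\rfloor-1,\qquad N=nT,\qquad \mathcal D=\{D-m+1,\dots,D\}.$$

**Step 1: the tree.** The *skeleton* consists of the root and $2n$ chains of $T$ nodes attached to it. The chains form two groups $X$ and $Z$ of $n$ chains each. Write $(i,l)$ for the $l$-th node of chain $i$.

For each skeleton node $v$ and each $d\in\mathcal D$, attach to $v$ a family of $\lfloor Q\rfloor+1$ disjoint paths that end in leaves $y$ with $|\mathcal A(y)|=d$. This is possible because $d\ge T+2$. These leaves have *type* $(v,d)$.

We use only distributions that are uniform within each type. Every node outside the skeleton then has $\pi\le p<1/Q$. By Lemma 4.5, optimal predictions lie in the skeleton.

A skeleton prediction is described by the numbers $t_i\in\{0,\dots,T\}$ of nodes that it takes from each chain. Its size is $k=1+\sum_it_i$. Its scores on the different types are
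$$u_{\mathbf r,d}=\frac1{k+bd},\qquad u_{(i,l),d}=\frac{1+\min(t_i,l)}{k+bd}.$$

**Step 2: which objectives can be realized.** Let $\phi_{i,d}$ be concave functions on $\{0,\dots,T\}$, and let
$$G=\sum_{i,d}\frac{\phi_{i,d}(t_i)}{k+bd}.\tag{5}$$
We claim that there is a distribution whose optimal predictions are exactly the maximizers of $G$. Moreover, if $\phi_{i,d}$ is strictly concave for every $d$, this distribution gives positive mass to all leaves attached to chain $i$.

Any concave $\phi$ is an affine function plus
$$\sum_{l=1}^{T-1}\bigl(2\phi(l)-\phi(l-1)-\phi(l+1)\bigr)\min(t,l).$$
So $G$ is a linear combination of the type scores. The coefficients of the types $((i,l),d)$ with $l<T$ are nonnegative, and they are positive under strict concavity. The remaining types satisfy, for each $d$,
$$\sum_iu_{(i,T),d}+(bd+1-2n)\,u_{\mathbf r,d}=1,$$
where $bd+1-2n>0$. Adding large multiples of these identities makes all remaining coefficients positive, and changes $G$ only by a constant. Normalizing the coefficients proves the claim.

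**Step 3: making many sizes optimal.** Fix distinct $d_1,d_2\in\mathcal D$. Write $\lambda=k+bd_2$, and let $j$ be the number of nodes taken from $Z$. Let $P=\lfloor N/5\rfloor$. For $e=0,\dots,P$, define
$$k_e=N+1+e,\qquad\lambda_e=k_e+bd_2,\qquad\sigma_e=\lfloor\lambda_e^2/\lambda_0\rfloor,\qquad j_e=N+\sigma_0-\sigma_e.$$
For $e<P$ we have $2<(2\lambda_e+1)/\lambda_0<4$, so $\sigma_{e+1}-\sigma_e\in\{2,3,4\}$. In particular, $N=j_0>j_1>\dots>j_P\ge0$.

Define $f$ on $[0,N]$ by $f(j_e)=\lambda_e/\lambda_0+\sigma_e/\lambda_e$. Interpolate linearly between these knots, and use slope 1 to the left of $j_P$. Set
$$E(k,j)=f(j)+\frac{j-N-\sigma_0}{\lambda}-\frac\lambda{\lambda_0}.$$
A direct calculation gives
$$E(k,j_e)=\frac{(\lambda_e-\lambda)(\lambda\lambda_e-\lambda_0\sigma_e)}{\lambda_0\lambda\lambda_e}.$$
Since $\lambda_e(\lambda_e-1)<\lambda_0\sigma_e\le\lambda_e^2$, this is zero for $k=k_e$ and negative for every other integer $k\ge1$.

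The function $E(k,\cdot)$ is linear between knots and strictly increasing to the left of $j_P$. Hence $E(k,j)\le0$ for all sizes $k$ and all $j$, with equality exactly at the pairs $(k_e,j_e)$.

Finally, $E(k_e,\cdot)$ differs from $f$ by an affine function and has a strict maximum at $j_e$. So the slope of $f$ strictly decreases at each knot in $(0,N)$. In particular, $f$ is concave.

**Step 4: adding the ties in $X$.** Define
$$\Psi(h)=-(k+bd_1)\sum_{d\in\mathcal D}\sum_{i\in X}\frac{t_i^2}{k+bd}.$$
A prediction with $(k,j)=(k_e,j_e)$ takes $x_e=e+\sigma_e-\sigma_0$ nodes from $X$. We have $x_0=0$ and $x_{e+1}-x_e\in\{3,4,5\}$, so $3P\le x_P\le N$.

Among the predictions with $(k,j)=(k_e,j_e)$, $\Psi$ is maximized by those that are *balanced*, meaning that the numbers $t_i$ for $i\in X$ differ by at most one. Call the maximum $\psi_e$.

Define $f_\epsilon$ in the same way as $f$, but with knot values $f(j_e)-\epsilon\psi_e$. For small $\epsilon>0$, it is still concave.

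Number the nodes of $Z$ from 1 to $N$, chain by chain and from the top down. Give node number $a$ the weight $f_\epsilon(a)-f_\epsilon(a-1)$. Let $F(h)$ be $f_\epsilon(0)$ plus the weights of the nodes of $Z$ in $h$. The weights are nonincreasing, so $F$ is a sum of concave functions of the $t_i$. For the same reason, $F(h)\le f_\epsilon(j)$, with equality when $h$ takes the first $j$ nodes of $Z$.

Now set
$$G(h)=\frac1{k+bd_1}\left(F(h)+\frac{j-N-\sigma_0}\lambda-\frac\lambda{\lambda_0}+\epsilon\Psi(h)\right).$$
This has the form (5). Indeed, $j$ and $\lambda$ are affine in the $t_i$, and $1/((k+bd_1)\lambda)$ is a linear combination of $1/(k+bd_1)$ and $1/(k+bd_2)$. The term $\epsilon\Psi$ makes $\phi_{i,d}$ strictly concave for every $i\in X$ and every $d$.

If $(k,j)$ is none of the pairs $(k_e,j_e)$, the bracket is at most $E(k,j)+O(\epsilon)$. There are finitely many such pairs, so for small $\epsilon$ the bracket is negative at all of them. At $(k_e,j_e)$, the bracket is at most $\epsilon(\Psi(h)-\psi_e)\le0$. It equals zero whenever $h$ takes the first $j_e$ nodes of $Z$ and a balanced set of $x_e$ nodes of $X$.

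By Step 2, all these predictions, for all $e$, are optimal at a single distribution $p$. This distribution gives positive mass to every type attached to $X$.

**Step 5: counting independent ties.** Number the chains of $X$ from 1 to $n$, and fix a level $1\le l\le\lfloor3P/n\rfloor$. At least $\lfloor(n-1)/5\rfloor$ indices $e$ satisfy $(l-1)n<x_e<ln$.

For each such $e$ and each $i\in\{2,\dots,n\}$, there are two optimal predictions of size $k_e$ that differ only by exchanging $(i,l)$ for $(1,l)$. On a type $(v,d)$ with $v$ in $X$, their scores differ by
$$\Bigl(\mathbf 1\bigl((i,l)\in\mathcal A(v)\bigr)-\mathbf 1\bigl((1,l)\in\mathcal A(v)\bigr)\Bigr)\cdot\frac1{k_e+bd}.$$
As functions of $v$, the first factors are linearly independent over all pairs $(i,l)$. For fixed $l$, the second factors form a Cauchy matrix in $(e,d)$, which has full rank. Lemma B.1 therefore gives
$$\mathrm{CCdim}(\mathrm{hF}_\beta)\ \ge\ (n-1)\left\lfloor\frac{3P}n\right\rfloor\min\left\{m,\left\lfloor\frac{n-1}5\right\rfloor\right\}.$$
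For fixed $\beta$ and large $D$, the three factors are $\Omega(D)$, $\Omega(D)$ and $\Omega(m)$. ∎
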